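# Reverse Bregman Projections onto the Permutahedron by Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms are known for minimizing a uniformly separable Bregman divergence over the permutahedron $\mathcal{PH}(c)$ in its first argument. We study minimization in the second argument, which is the one that arises in maximum likelihood estimation. This problem need not be convex: under the Itakura–Saito divergence it can have $2^{n/3}$ strict local minimizers, all ordered like the data. We show that pooling still finds a global minimizer. If the generator $\phi$ has $1/\phi''$ concave or strictly convex, then one sort and $O(n)$ one-dimensional problems (monotone equations and global minimizations over an interval) suffice. For the $\beta$-divergence with any fixed rational $\beta$, and integer data bounded by $R$, we find a feasible point within $\epsilon$ of the optimal value in $n\cdot\mathrm{polylog}(nR/\epsilon)$ bit operations. Without an assumption on $\phi$ the problem is NP-hard, even on scaled simplices and for a fixed $\phi$ with $\phi''$ arbitrarily close to $1$.

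## 1 Introduction

The permutahedron $\mathcal{PH}(c)$ is the convex hull of the rearrangements of $c\in\mathbb R^n$. A convex function $\phi$ of one variable defines the Bregman divergence $\Delta_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$. Lim and Wright (2016) reduce the *forward* projection of a point $z$, which minimizes $\sum_i\Delta_\phi(x_i,z_i)$ over $x\in\mathcal{PH}(c)$, to isotonic optimization. It can then be solved by the pool adjacent violators algorithm (`PAV`).

Since $\Delta_\phi$ is not symmetric, there is also a *reverse* projection:

$$\min_{x\in\mathcal{PH}(c)}\ \sum_{i=1}^n\Delta_\phi(z_i,x_i).\tag{1}$$

We ask whether (1) can be solved as quickly.

Problem (1) is maximum likelihood estimation of a mean vector in $\mathcal{PH}(c)$ from independent observations $z_i$ in an exponential family with variance function $1/\phi''$ (Banerjee et al., 2005). The main examples are the $\beta$-divergences, defined by $\phi''(t)=t^{\beta-2}$ for $t>0$. The values $\beta=2,1,0$ give the Euclidean, Kullback–Leibler and Itakura–Saito divergences.

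The case $\beta=0$ also covers Gaussian covariance estimation with the eigenvalues of $\Sigma$ constrained to $\mathcal{PH}(c)$. By the trace inequality, minimizing $\operatorname{tr}(\Sigma^{-1}S)+\log\det\Sigma$ for $S\succ0$ amounts to (1) with $z$ the spectrum of $S$.

For $\beta\notin[1,2]$ the objective of (1) is not convex (Févotte and Idier, 2011), so the duality argument behind the forward reduction is unavailable. Sorting does not remove the difficulty, as Appendix A shows.

**Contributions.**

- For a class of $\phi$ that includes every $\beta$-divergence, we show that the pools of *all* ordered local minimizers come from one list of fewer than $2n$ intervals. After one split of the instance, this list is what `PAV` builds on a convex surrogate (Theorem 4.2).
- For this class, we compute a global minimizer with one sort and $O(n)$ one-dimensional problems (Theorem 4.3).
- For fixed rational $\beta$ and integer data bounded by $R$, we implement the algorithm in $n\cdot\mathrm{polylog}(nR/\epsilon)$ bit operations, where $\epsilon$ is the error in the objective (Theorem 5.1).
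- We show that (1) is NP-hard for a fixed, nearly Euclidean $\phi$ (Theorem 6.1).

Some of the one-dimensional problems are nonconvex, and we bound their cost only for $\beta$-divergences.

**Related Work.** Suehiro et al. (2012) showed that the forward projection preserves order. When $c$ has $d$ distinct entries, Lim and Wright (2016) compute it in $O(n\log d)$ time for divergences with incremental pooling. For general uniformly separable divergences they approximate it in $O(n\log d\log(U/\epsilon))$ time, where $U$ bounds the range of the dual solution. Their reduction is used in differentiable sorting (Blondel et al., 2020) and for cardinality-based submodular polytopes (Moondra et al., 2021). The convex version of `PAV` is analyzed by Best et al. (2000).

Bauschke et al. (2009) study uniqueness of Bregman projections in both arguments. Bauschke and Borwein (2001) show that $\Delta_\phi$ is jointly convex exactly when $1/\phi''$ is concave. On the isotonic cone, the reverse projection does not depend on $\phi$ (Barlow and Brunk, 1972), but on the permutahedron it does. Leplat et al. (2021) give descent methods for $\beta$-divergences under simplex-type constraints, without a guarantee of global optimality.

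Our cost functions are S-shaped. Optimizing a sum of such functions is NP-hard in general, even with a single linear constraint (Ağralı and Geunes, 2009; Udell and Boyd, 2013). We borrow from that literature the observation that two free coordinates cannot both lie on the concave part of their cost. We know of no earlier algorithm that solves (1) globally in time polynomial in $n$ and $\log(R/\epsilon)$ for any $\beta\notin[1,2]$.

## 2 Preliminaries

Let $\phi$ be twice continuously differentiable on an open interval $I$, with $\phi''>0$. Let $z,c\in I^n$, both sorted in nonincreasing order. We write $[j..k]=\{j,\dots,k\}$ and

$$D_i(t)=\Delta_\phi(z_i,t),\qquad g_i(t)=D_i'(t)=\phi''(t)(t-z_i).$$

Since $z$ is sorted,

$$g_1(t)\le g_2(t)\le\dots\le g_n(t)\quad\text{for all }t\in I.\tag{2}$$

By Rado (1952), $x\in\mathcal{PH}(c)$ if and only if $\sum_i x_i=\sum_i c_i$ and, for each $m$, any $m$ entries of $x$ sum to at most $c_1+\dots+c_m$. If the indices are cut into intervals $B$ and $x_B\in\mathcal{PH}(c_B)$ for each, then $x\in\mathcal{PH}(c)$.

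Call $x\in\mathcal{PH}(c)$ *ordered* if $x_1\ge\dots\ge x_n$. Its *slacks* are $\sigma_k=\sum_{i\le k}(c_i-x_i)\ge0$. Cutting after every $k$ with $\sigma_k=0$ divides the indices into the *pools* of $x$. The first index of a pool is its *head*. Within a pool $B$, the inequalities for $\mathcal{PH}(c_B)$ with $0<m<|B|$ are strict. Small transfers of mass between two coordinates of a pool are therefore feasible in both directions.

**Definition 2.1.** *The function $\phi$ is* single-peaked *if, as $t$ moves away from any $a\in I$ in either direction, $|t-a|\,\phi''(t)$ first strictly increases and then strictly decreases. The second phase may be absent.*

Let $V=1/\phi''$. If $V$ is strictly convex, then $|t-a|/V(t)$ is strictly quasiconcave on each side of $a$, so $\phi$ is single-peaked. If $V$ is concave, then

$$\frac{V(t)}{|t-a|}=\frac{V(t)-V(a)}{|t-a|}+\frac{V(a)}{|t-a|}$$

strictly decreases as $t$ moves away from $a$, and again $\phi$ is single-peaked. These two cases cover all $\beta$-divergences and all quadratic variance functions.

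## 3 The Structure of Local Minimizers

The proofs for this section are in Appendix B.1. The first lemma adapts the ordering lemma of Suehiro et al. (2012).

**Lemma 3.1.** *Problem (1) has an ordered global minimizer. If $x$ is an ordered local minimizer, then the multipliers $\gamma_i=g_i(x_i)$ are nondecreasing in $i$ and constant on each pool.*

Convex problems over base polytopes can be split at any multiplier value (Fujishige, 1980). The split at zero remains valid without convexity.

**Lemma 3.2.** *Let $A_m=\sum_{i\le m}(z_i-c_i)$ for $0\le m\le n$. Every ordered local minimizer $x$ satisfies $\sum_i(z_i-x_i)_+=\max_m A_m$, and has $\sigma_m=0$ for every $m$ that maximizes $A_m$.*

We may therefore fix a maximizer $m$ and solve the problems on $[1..m]$ and $[m+1..n]$ separately. Call an instance *one-sided* if all its sums $A_k$ are nonpositive. The second part is one-sided. The first becomes one-sided when we negate and reverse $z$ and $c$ and replace $\phi(t)$ by $\phi(-t)$, which preserves single-peakedness.

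For the rest of Sections 3 and 4, the instance is one-sided and $\phi$ is single-peaked, unless stated otherwise. By Lemma 3.2, every ordered local minimizer then has $z_i\le x_i\le c_1$.

Let $\pi_i$ be the maximizer of $g_i$ on $[z_i,c_1]$, and let $\bar g_i=g_i(\pi_i)$. For $\gamma\in[0,\bar g_i]$, let $u_i(\gamma)$ be the solution of $g_i(t)=\gamma$ in $[z_i,\pi_i]$. For example, for the unreflected Itakura–Saito divergence,

$$u_i(\gamma)=\frac{2z_i}{1+\sqrt{1-4\gamma z_i}}.$$

Extend $u_i$ in any way to an increasing homeomorphism of $\mathbb R$, for instance with slope $1$. Since $u_i(\gamma)$ is the first point at which $g_i$ reaches $\gamma$, inequality (2) gives

$$\bar g_1\le\dots\le\bar g_n,\qquad u_j(\gamma)\ge u_{j+1}(\gamma)\ge\dots\ge u_n(\gamma)\quad\text{for }\gamma\in[0,\bar g_j].\tag{3}$$

**Lemma 3.3.** *Let $x$ be an ordered local minimizer. Then $\gamma_i\in[0,\bar g_i]$ and $x_i\ge u_i(\gamma_i)$ for all $i$, with $x_i=u_i(\gamma_i)$ unless $i$ is the head of a pool.*

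## 4 The `ReversePAV` Algorithm

Define

$$F_{j,k}(\gamma)=\sum_{i=j}^k\big(u_i(\gamma)-c_i\big),$$

with empty sums equal to zero. For $j\le k$, let $\texttt{PoolV}(j,k)$ be the unique root of $F_{j,k}$. These are the pool values of a convex surrogate: the isotonic problem whose $i$th term has derivative $u_i-c_i$.

We run `PAV` on the surrogate from right to left. Its solution need not solve (1), but we use each interval $[j..k]$ that it forms along the way. On such an interval we consider the curve $y=y^{j,k}(\gamma)$ and its cost $K_{j,k}$, given by

$$y_j=c_j-F_{j+1,k}(\gamma),\qquad y_i=u_i(\gamma)\ \ (j<i\le k),\qquad K_{j,k}(\gamma)=\sum_{i=j}^kD_i(y_i).\tag{4}$$

The head takes whatever mass the other coordinates leave. A dynamic program records in $W_j$ the least cost found for the indices $[j..n]$.

**Algorithm 1** `ReversePAV`

```
Input: one-sided sorted instance (z, c), single-peaked φ
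stack ← empty;  W[n+1] ← 0
for j ← n down to 1 do
    k ← j;  λ ← PoolV(j, j)
    W[j] ← D_j(c_j) + W[j+1]
    while the stack has a top block [k+1..k'] with value λ' < λ do
        {Pool in the surrogate problem}
        pop that block;  k ← k';  λ ← PoolV(j, k)
        {Try [j..k] as a pool of the true problem}
        Γ ← [λ', λ] ∩ [0, ḡ_j]
        if Γ ≠ ∅ then
            W[j] ← min{ W[j], min over γ ∈ Γ of K_{j,k}(γ) + W[k+1] }
        end if
    end while
    push the block [j..k] with value λ
end for
return the concatenation of the offers that attain W[1]
```

An *offer* is either the scalar $c_j$ on $[j..j]$, or a vector $y^{j,k}(\gamma)$ with $\gamma$ in the corresponding set $\Gamma$. Note that the values of the stack blocks are always nondecreasing from left to right.

**Lemma 4.1.** *Every offer on $[j..k]$ lies in $\mathcal{PH}(c_j,\dots,c_k)$.*

This is the zero-tolerance case of Lemma 5.2 below. The next theorem is the reason the algorithm finds a global minimizer.

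**Theorem 4.2.** *Let $\phi$ be single-peaked and let $x$ be any ordered local minimizer of a one-sided instance. Then every pool of $x$ is among the at most $2n-1$ intervals formed by Algorithm 1, and the restriction of $x$ to that pool is an offer.*

*Proof.* The algorithm forms $n$ singletons and performs at most $n-1$ merges. A singleton pool has $x_j=c_j$, which is offered. Let $[j..k]$ be a pool with $k>j$ and multiplier $\gamma$.

By Lemmas 3.1 and 3.3, $x_i\ge u_i(\gamma)$ for all $i\ge j$, with equality for $j<i\le k$. Since $\sigma_{j-1}=\sigma_k=0$, we obtain three facts.

1. For $j<a\le k$, we have $F_{a,k}(\gamma)=\sigma_{a-1}>0$, so $\texttt{PoolV}(a,k)<\gamma$.
2. For $b>k$, we have $F_{k+1,b}(\gamma)\le-\sigma_b\le0$, so $\texttt{PoolV}(k+1,b)\ge\gamma$.
3. For $b\ge j$, we have $F_{j,b}(\gamma)\le-\sigma_b\le0$, so $\texttt{PoolV}(j,b)\ge\gamma$.

By facts 1 and 2, none of the iterations $a=k,\dots,j+1$ merges $[a..k]$ with a block starting at $k+1$. So when iteration $j$ begins, $[j+1..k]$ is a union of stack blocks. The last of them has value $\lambda'<\gamma$ by fact 1, and hence all of them have values below $\gamma$.

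By fact 3, the current block in iteration $j$ always has value at least $\gamma$. It therefore absorbs all these blocks, and $[j..k]$ is formed. At that moment $\lambda'<\gamma\le\texttt{PoolV}(j,k)$, and $\gamma\in[0,\bar g_j]$ by Lemma 3.3. Thus $\gamma\in\Gamma$. Finally, $y^{j,k}(\gamma)$ agrees with $x$ on $[j+1..k]$ and has the same sum on $[j..k]$, so it also agrees at $j$. □

**Theorem 4.3.** *For single-peaked $\phi$ and arbitrary $z,c\in I^n$, a global minimizer of (1) can be computed with sorting, $O(n)$ further arithmetic operations and function evaluations, and $O(n)$ one-dimensional problems. These problems are monotone equations, the $n$ unimodal maximizations that define the $\bar g_i$, and at most $n-1$ global minimizations of a function (4) over an interval.*

*Proof.* Split the instance by Lemma 3.2 and run Algorithm 1 on both one-sided parts. In each part, $W_1$ is the least cost of a concatenation of offers that covers all indices. Every such concatenation is feasible by Lemma 4.1. By Lemma 3.1 and Theorem 4.2, one of them is a global minimizer. The operation counts follow from the number of merges. □

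## 5 Near-Linear Time for $\beta$-Divergences

Each one-dimensional problem above involves up to $n$ terms, so a direct implementation can take quadratic time. For $\beta$-divergences, we can solve each of them approximately in polylogarithmic time. We allow zero entries in $c$, so that simplices are included, and define $D_i(0)$ as a limit.

**Theorem 5.1.** *Fix a rational $\beta$. Given $z\in\{1,\dots,R\}^n$, a nonzero $c\in\{0,\dots,R\}^n$ and $\epsilon\in(0,1/2]$, we can compute a rational $x\in\mathcal{PH}(c)$ whose objective in (1), under the $\beta$-divergence, is within $\epsilon$ of the global minimum. The cost is $n\cdot(\log(nR/\epsilon))^{O(1)}$ bit operations on a random-access machine.*

Rounding can change which intervals are formed, so we need robust forms of Lemma 4.1 and Theorem 4.2. Fix a tolerance $\eta\ge0$, put $\tau=n^3\eta$, and modify Algorithm 1 in two ways.

- In place of $\texttt{PoolV}(j,k)$, use any point at which $|F_{j,k}|\le\eta$. After a merge, clamp this point to the interval between the values of the two merged blocks.
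- Use $\Gamma=[\lambda',\lambda^+]\cap[0,\bar g_j]$, where $\lambda^+$ is any point with $\tau\le F_{j,k}(\lambda^+)\le2\tau$.

For $\eta=0$ this is Algorithm 1. Both lemmas below hold for one-sided instances and any single-peaked $\phi$.

**Lemma 5.2.** *The entries of an offer on $[j..k]$ sum to $c_j+\dots+c_k$, and any $m$ of them sum to at most $c_j+\dots+c_{j+m-1}+3\tau$.*

**Lemma 5.3.** *Every ordered local minimizer is within $\ell_1$-distance $2n\tau$ of a concatenation of offers.*

To evaluate the sums quickly, we use the homogeneity of $\beta$-divergences. Every $u_i$ is a rescaling of a single function, which we approximate by a piecewise polynomial. Interval sums then reduce to tabulated power sums of the $z_i$, in the spirit of multipole methods (Greengard and Rokhlin, 1987). This plays the role that incremental pooling plays for Lim and Wright (2016). The proofs are in Appendix B.2.

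## 6 Hardness for General Divergences

The forward projection is a convex problem for every $\phi$. The reverse projection can be intractable even when $\phi$ is nearly quadratic.

**Theorem 6.1.** *For every $\delta>0$ there is a fixed $\phi\in C^2(\mathbb R)$ with $|\phi''-1|\le\delta$, such that $\phi$, $\phi'$ and $\phi''$ can be evaluated to any precision in polynomial time, and the following task is NP-hard. Given integer vectors $z$ and $c=(b,0,\dots,0)$ in binary, find a feasible point of (1) within $1/(8n^2)$ of the optimal value.*

The proof, in Appendix B.3, is a reduction from Partition.

## A Exponentially Many Ordered Local Minimizers

For the Itakura–Saito divergence, $g_i(t)=(t-z_i)/t^2$ and $g_i'(t)=(2z_i-t)/t^3$. Take $z=(45,45,45)$ and $c=(130,67,67)$. Both of the following points lie in the relative interior of $\mathcal{PH}(c)$.

- At $(88,88,88)$, all multipliers equal $43/7744$ and the Hessian is positive definite.
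- At $(120,72,72)$, all multipliers equal $1/192$ and the Hessian is $\operatorname{diag}(-1/57600,\,1/20736,\,1/20736)$. It is positive in the directions $(2,-1,-1)$ and $(0,1,-1)$, with zero cross term. It is therefore positive definite on vectors with zero sum.

Now concatenate $n/3$ copies of this instance, with copy $\ell$ scaled by $2^{-\ell}$. The vectors $z$ and $c$ remain sorted. Choosing either point in each copy gives an ordered feasible point.

At such a point, the only active inequalities are the prefix inequalities between copies. The multipliers of copy $\ell$ are scaled by $2^\ell$, so they strictly increase from each copy to the next. Hence all active inequalities have positive Lagrange multipliers, and the second-order sufficient conditions hold. This gives $2^{n/3}$ ordered strict local minimizers.

## B Deferred Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* The only part of the objective that changes when $x$ is permuted is $-\sum_iz_i\phi'(x_i)$. Since $\phi'$ is increasing, sorting $x$ does not increase it. So some global minimizer is ordered.

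Let $x$ be an ordered local minimizer. Transfers within a pool are feasible in both directions, so $\gamma_i$ is constant there. If $x_i>x_{i+1}$, a small transfer from $i$ to $i+1$ moves $x$ toward one of its own permutations and is feasible. Hence $\gamma_i\le\gamma_{i+1}$. If $x_i=x_{i+1}$, the same inequality follows from (2). □

*Proof of Lemma 3.2.* For every $m$,

$$A_m=\sum_{i\le m}(z_i-x_i)-\sigma_m\le\sum_{i=1}^n(z_i-x_i)_+-\sigma_m.$$

The sign of $\gamma_i$ is that of $x_i-z_i$. By Lemma 3.1, the indices with $x_i<z_i$ form a prefix $[1..k]$, possibly empty, with $\sigma_k=0$. Thus $A_k=\sum_i(z_i-x_i)_+$, and both claims follow. □

*Proof of Lemma 3.3.* Since $x_i\in[z_i,c_1]$, we have $\gamma_i\in[0,\bar g_i]$ and $x_i\ge u_i(\gamma_i)$, with equality if $x_i\le\pi_i$.

Suppose that $x_i>\pi_i$ and that $i$ is not a head. The function $g_i$ strictly decreases beyond $\pi_i$, so (2) gives

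$$\gamma_{i-1}=g_{i-1}(x_{i-1})\le g_i(x_{i-1})\le g_i(x_i)=\gamma_i.$$

The two ends are equal, which forces $z_{i-1}=z_i$ and $x_{i-1}=x_i$. Then $D_{i-1}=D_i$, and this function is strictly concave near $x_i$. A small transfer between the two coordinates is feasible and lowers the objective, a contradiction. □

### B.2 Proofs for Section 5

For an interval $B$ of indices, write $F_B$ for the corresponding sum.

**Lemma B.1.** *Every block $B$ formed with tolerance $\eta$, with value $\lambda$, satisfies $|F_B(\lambda)|\le|B|\eta$. Moreover, $F_P(\lambda)\le|B|^2\eta$ for every prefix $P$ of $B$, and $F_S(\lambda)\ge-|B|^2\eta$ for every suffix $S$ of $B$.*

*Proof.* The claim is clear for singletons. Let $B$ be the union of a left block $B_1$ and a right block $B_2$, with values $\lambda_1>\lambda_2$. By induction and monotonicity,

$$F_B(\lambda_1)\ge-|B|\eta,\qquad F_B(\lambda_2)\le|B|\eta.$$

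Clamping an approximate root to $[\lambda_2,\lambda_1]$ therefore gives $|F_B(\lambda)|\le|B|\eta$.

Since $\lambda\le\lambda_1$, the prefixes of $B_1$ keep their bound. Since $\lambda\ge\lambda_2$, so do the suffixes of $B_2$. Any other prefix of $B$ is the complement of a suffix of $B_2$, so its sum is at most $|B|\eta+(|B|-1)^2\eta\le|B|^2\eta$. The remaining suffixes are handled symmetrically. □

*Proof of Lemma 5.2.* The claim is trivial for singletons, so let $y=y^{j,k}(\gamma)$. Its total is correct by (4).

For $j<a\le k$, the interval $[a..k]$ is a union of suffixes of blocks absorbed in iteration $j$. All these blocks have values at most $\lambda'\le\gamma$. Lemma B.1 gives

$$\sum_{i=j}^{a-1}(y_i-c_i)=-F_{a,k}(\gamma)\le n^2\eta\le\tau.$$

By (3), the entries after the head are nonincreasing, and

$$y_j=u_j(\gamma)-F_{j,k}(\gamma)\ge y_{j+1}-2\tau.$$

So the sum of any $m$ entries exceeds the sum of the first $m$ by at most $2\tau$. □

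*Proof of Lemma 5.3.* Let $x$ be an ordered local minimizer. We choose offers from left to right, maintaining $\sigma_{j-1}\le(j-1)n^2\eta$ at the first uncovered index $j$. This holds for $j=1$.

Put $\gamma=\gamma_j$, and let $k^*$ be the last index of the pool containing $j$. Then $x_i\ge u_i(\gamma)$ for $i\ge j$, with equality for $j<i\le k^*$. In particular,

$$F_{j,b}(\gamma)\le\sigma_{j-1}\le\tau\quad\text{for all }b\ge j.\tag{5}$$

Let $k$ be the last index of the last block with value at most $\gamma$ that is absorbed in iteration $j$. If there is no such block, let $k=j$. By (5) and Lemma 3.3, $y=y^{j,k}(\gamma)$ is an offer. (For $k=j$ it is the scalar $c_j$.)

Define

$$e=\sigma_k+\sum_{i=j+1}^k\big(x_i-u_i(\gamma)\big),$$

a sum of nonnegative terms. We have $F_{j+1,k}(\gamma)=\sigma_j-e$ and $F_{j+1,k^*}(\gamma)=\sigma_j$. We bound $e$ in three cases, referring to the stack at the start of iteration $j$.

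- Suppose $k^*\le k$. Then $e=-F_{k^*+1,k}(\gamma)$. This range is a union of suffixes of blocks with values at most $\gamma$, so $e\le n^2\eta$.
- Suppose $k^*>k$ and the block starting at $k+1$ has value above $\gamma$. Then $e=F_{k+1,k^*}(\gamma)$. This range is a union of prefixes of blocks with values above $\gamma$, so $e\le n^2\eta$.
- Suppose $k^*>k$ and that block has value at most $\gamma$. By the choice of $k$ it was not absorbed, so the value of $[j..k]$ is also at most $\gamma$. Hence $F_{j,k}(\gamma)\ge-n\eta$, and (5) gives $e=F_{j,k^*}(\gamma)-F_{j,k}(\gamma)\le\sigma_{j-1}+n\eta$.

In every case $\sigma_k\le e\le jn^2\eta\le\tau$, so the invariant holds at $k+1$. After the head, $y$ differs from $x$ by at most $e$ in total. At the head, $|y_j-x_j|=|e-\sigma_{j-1}|\le\tau$. Each of the at most $n$ offers therefore contributes at most $2\tau$. □

*Proof of Theorem 5.1.* Assume $R\ge2$ and let $N=nR/\epsilon$. Call a computation *fast* if it takes $(\log N)^{O(1)}$ bit operations. Call it *accurate* if its error is at most $N^{-A}$, where the constant $A$ can be prescribed in advance. All constants may depend on $\beta$.

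**Step 1: Removing zeros.** Let $\bar c\ge1/n$ be the mean of $c$, and let $\theta=N^{-O(1)}$ be a sufficiently small power of two. The map $x\mapsto(1-\theta)x+\theta\bar c\mathbf 1$ sends $\mathcal{PH}(c)$ onto a permutahedron contained in it, and moves each coordinate by at most $\theta R$.

A coordinate below $1/(2n)$ increases but stays below $1\le z_i$, so its cost falls. The other coordinates stay in $[1/(2n),R]$, where $D_i$ is $N^{O(1)}$-Lipschitz. So we may pass to the smaller permutahedron at a loss of at most $\epsilon/2$.

Multiplying all data by $n/\theta$ restores integrality and multiplies the objective by $(n/\theta)^\beta$. After replacing $N$ by $N^{O(1)}$, we may assume that all entries lie in $\{1,\dots,R\}$.

**Step 2: A common profile.** Split the instance by Lemma 3.2. In each one-sided part, the entries are all positive or all negative. With $\zeta_i=|z_i|^{1-\beta}$, for $t\ge z_i$ we have

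$$g_i(t)=G(t/z_i)/\zeta_i,\qquad D_i(t)=|z_i|^\beta\Delta_\phi(1,t/z_i),\qquad G(w)=\pm(w-1)w^{\beta-2}.$$

Here $\phi$ is the original generator and the sign is that of the entries. As $t$ increases, $w=t/z_i$ moves away from $1$, upward or downward according to this sign. Also,

$$G'(w)=\pm w^{\beta-3}\big((\beta-1)w+2-\beta\big).$$

For $\beta\ne1$, the last factor vanishes at $w_0=(\beta-2)/(\beta-1)$.

Let $\psi$ be the inverse of $G$ on the stretch where $G$ rises from $0$ to its supremum $\bar s\le\infty$. Let $s^*\le R^{O(1)}$ be the largest $s$ with $\psi(s)\in[1/R,R]$. Extend $\psi|_{[0,s^*]}$ to a monotone function $\hat\psi$ on $\mathbb R$ with slope $\pm1$, and put $\chi(s)=\Delta_\phi(1,\psi(s))$. Since $\zeta_i\bar g_i\le s^*$, we may take

$$u_i(\gamma)=z_i\hat\psi(\zeta_i\gamma),\qquad\text{and then}\qquad D_i(u_i(\gamma))=|z_i|^\beta\chi(\zeta_i\gamma)\ \text{ for }\gamma\in[0,\bar g_i].\tag{6}$$

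The numbers $\zeta_i$, $\bar g_i$ and $s^*$ are roots of fixed order of rationals with $O(\log N)$ bits. Exact comparisons with them are therefore fast.

**Step 3: Piecewise polynomial approximation.** Call a function $f$ on $[0,b]$, with $b\le N^{O(1)}$, *regular* if it has two properties.

- It satisfies $|f(s)-f(s')|\le N^{O(1)}|s-s'|^{1/2}$.
- About each $s\in(0,b)$, it extends analytically, with modulus $N^{O(1)}$, to the disc of radius $\rho\min(s,b-s)$. Here $\rho\in(0,1)$ is a constant.

If a regular $f$ can be evaluated fast and accurately, then an accurate piecewise polynomial approximation can be built fast. On two end intervals of length $N^{-O(1)}$, use constants. Cut the rest into $O(\log N)$ intervals, each of length at most $\rho/10$ times its distance to $\{0,b\}$. On each one, interpolate at $q$ equally spaced points. Cauchy's estimate bounds the error by $N^{O(1)}9^{-q}$, and errors in the data are amplified by at most $2^q$. So $q=O(\log N)$ suffices.

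We claim that $\psi$ and $\chi$ are regular on $[0,s^*]$. On $[1/R,R]$ we have $|G'(w)|\ge R^{-O(1)}|w-w_0|$, with the last factor omitted when $\beta=1$. Integrating gives the Hölder bound for $\psi$, and hence for $\chi$.

For analyticity, let $w=\psi(s)$ and $r(w)=\min(w,|w-w_0|)$, with $r(w)=w$ when $\beta=1$. For a small constant $\kappa\le1/2$, we have $|G'(w')/G'(w)-1|\le1/2$ on the complex disc $|w'-w|\le\kappa r(w)$. So $G$ is injective there, and its image contains the disc of radius $\kappa r(w)|G'(w)|/2$ about $s$. The inverse stays within $w/2$ of $w$, which bounds the moduli of $\psi$ and $\chi$.

It remains to bound the ratio $r(w)|G'(w)|/\min(s,\bar s-s)$ below by a constant. This ratio is positive and continuous on $(0,\bar s)$, and it tends to infinity as $s\to0$. As $s\to\bar s$, its numerator and denominator have the same order:

| Far end of the stretch | Common order |
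|---|---|
| $w\to w_0>0$ | $(w-w_0)^2$ |
| $w\to\infty$ | $w^{\beta-1}$ if $\beta>1$, and $1/w$ if $\beta=1$ |
| $w\to0$ | $w^{\beta-2}$ if $\beta<2$, and $w$ if $\beta=2$ |

This proves the claim. Both functions can be evaluated by bisection on $G$, so we obtain accurate piecewise polynomials for $\hat\psi$ and $\chi$.

**Step 4: Interval sums.** Tabulate the prefix sums of $c_i$, $z_i\zeta_i^m$ and $|z_i|^\beta\zeta_i^m$ for $0\le m\le O(\log N)$, to $(\log N)^{O(1)}$ bits. This takes $n(\log N)^{O(1)}$ operations.

The $\zeta_i$ are monotone in $i$. For a given $\gamma$, the indices for which $\zeta_i\gamma$ lies in a given polynomial piece therefore form an interval, which binary search finds. Summing that polynomial over the interval takes $O(\log N)$ table lookups. Hence either expression in (6) can be summed over any interval of indices, fast and accurately.

**Step 5: The one-dimensional problems.** Let $\eta=N^{-O(1)}$. The required approximate roots of $F_{j,k}$ and the points $\lambda^+$ lie in a range $|\gamma|\le N^{O(1)}$. On this range $F_{j,k}$ is increasing and Hölder with constant $N^{O(1)}$, so $O(\log N)$ bisection steps find them.

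Next, let

$$U(\gamma)=\sum_{i=j+1}^ku_i(\gamma),\qquad E(\gamma)=\sum_{i=j+1}^kD_i(u_i(\gamma)).$$

By (3), $\bar g_j\le\bar g_i\le s^*/\zeta_i$ for $i>j$, so $U$ and $E$ are regular on $[0,\bar g_j]$. Steps 3 and 4 give piecewise polynomial approximations to both, fast. The same interpolation applies to $D_j$ on $1/2\le|t|\le2R$. For small $\eta$, Lemma 5.2 places every entry of an offer well inside this range.

Substitute these approximations into

$$K_{j,k}(\gamma)=D_j\big(c_j+\dots+c_k-U(\gamma)\big)+E(\gamma).$$

The result is an accurate piecewise polynomial on $\Gamma$. Its number of pieces, degrees and coefficient lengths are all $(\log N)^{O(1)}$.

The real roots of a univariate rational polynomial can be isolated and refined in time polynomial in its degree, its coefficient length and the number of bits required (Basu et al., 2006). We use this to locate the breakpoints and stationary points, and then compare their values. Since $K_{j,k}$ is Hölder, rounding the best point gives, fast, a rational $\gamma\in\Gamma$ that minimizes $K_{j,k}$ to within $\eta$, and its cost to within $\eta$.

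**Step 6: The output.** The algorithm performs $O(n)$ fast computations. By Lemma 5.3 and the Lipschitz bounds, the concatenation it selects costs at most the optimum plus $N^{O(1)}\eta$. Evaluate its entries to within $\eta$, undo the reflection, and join the two parts into a vector $\tilde x$.

By Lemma 5.2, $\tilde x$ violates each of Rado's constraints by at most $\xi=O(n\tau)$. Let $x$ be the exact Euclidean projection of $\tilde x$ onto $\mathcal{PH}(c)$, computed by sorting and `PAV` (Lim and Wright, 2016). Lemma 3.2 with $\phi(t)=t^2/2$ gives $\sum_i(\tilde x_i-x_i)_+\le\xi$, and hence $\|x-\tilde x\|_1\le3\xi$. The total error in the objective is $N^{O(1)}\eta$, which is below $\epsilon$ for a suitable $\eta=N^{-O(1)}$. □

### B.3 Proof for Section 6

*Proof of Theorem 6.1.* Fix an integer $Q\ge6$ with $2/(Q-2)\le\delta$. For each integer $a\ge1$, set

$$\mu_a=Q\,2^{\lceil\log_2a\rceil},\qquad p_a=8Qa^2,\qquad m_a=p_a+\mu_a.$$

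Let $\omega_a$ be the odd piecewise linear function through $(0,0)$, $(a/2,-a/2)$, $(a,0)$ and $(2a,2a)$, with $\omega_a(s)=s$ for $s\ge2a$. Define

$$e_a(s)=\frac{\omega_a(s)-s}{\mu_a+s}\quad\text{for }|s|\le2a,$$

and $e_a(s)=0$ otherwise. This function is continuous, and $|e_a|\le1/(Q-2)$. Let $\phi(t)=t^2/2$ for $t\le0$, and

$$\phi''(t)=1+\sum_{a\ge1}\big[e_a(t-m_a)-2e_a(t-m_a+2\mu_a)+e_a(t-m_a+4\mu_a)\big].$$

The three terms for $a$ have disjoint supports inside the zone $(p_a-4\mu_a,\,p_a+4\mu_a)$. The zones are disjoint because $\mu_a<2Qa$. So $|\phi''-1|\le\min(\delta,1/2)$.

Each bracket is a second difference, so it has zero integral and zero first moment. Thus $\phi(t)=t^2/2$ between zones. Within a zone, $\phi$ is given by explicit polynomial and logarithmic terms. This gives polynomial-time evaluation.

Now consider $L_a(t)=\Delta_\phi(p_a,t)-\mu_at$. Its derivative $\phi''(t)(t-p_a)-\mu_a$ equals $\omega_a(t-m_a)$ on $[p_a,p_a+4\mu_a]$. It is negative to the left of this interval and positive to the right. Hence $L_a$ has exactly two global minimizers, $m_a\pm a$, and

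$$L_a(t)-\min L_a\ \ge\ \tfrac12\min\big\{\operatorname{dist}(t,\{m_a\pm a\}),\ a/2\big\}^2.\tag{7}$$

Partition asks whether given integers admit signs with $\sum_i\pm a_i=0$. It remains NP-hard when all $a_i$ lie in one range $(2^{\ell-1},2^\ell]$ with $\ell\ge2$. To see this, append as many zeros as there are numbers, and then add $3\cdot2^{\ell-2}$ to every number, where $2^{\ell-2}$ exceeds the original total.

For such an instance $a_1,\dots,a_n$, all $\mu_{a_i}$ have a common value $\mu$. Put $z_i=p_{a_i}$, $b=\sum_im_{a_i}$ and $c=(b,0,\dots,0)$. On $\mathcal{PH}(c)$, the objective of (1) equals $\sum_iL_{a_i}(x_i)+\mu b$.

If suitable signs exist, then $x_i=m_{a_i}\pm a_i$ is feasible and minimizes every $L_{a_i}$. By (7), any feasible point within $1/(8n^2)$ of the optimum then has each $x_i$ within $1/(2n)$ of one of $m_{a_i}\pm a_i$. Rounding to these points yields signs with $|\sum_i\pm a_i|\le1/2$, so the signed sum is zero. If no suitable signs exist, rounding cannot produce them. Rounding a near-optimal point and checking the signed sum therefore decides Partition. □
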